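# A Short Proof of Convergence for Federated Sharpness Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) trains one model on data that stay with many clients, and `FedSAM` is the FL algorithm whose local optimizer is Sharpness Aware Minimization (SAM). Its convergence theorem (Qu et al., 2022, Theorem 3.1) was derived from twelve lemmas, with separate arguments for full and partial client participation. In this paper, we prove both rates from two short lemmas. We regard the SAM perturbation and the client drift as a single gradient error, and bound it by one linear inequality. The original argument uses two properties of the SAM gradient that its displayed assumptions do not imply. With these properties, we obtain the rates with constants independent of the problem. Without them, under standard noise conditions, the same rates hold up to an explicit factor independent of the numbers of rounds, local steps and clients. Two examples show that some problem-dependent factor is then unavoidable.

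## 1 Introduction

In FL (McMahan et al., 2017), a server repeatedly sends a model to some clients and averages the updates they compute. `FedSAM` (Qu et al., 2022; Caldarola et al., 2022) computes these updates by SAM (Foret et al., 2021), which evaluates each gradient at a nearby point of higher loss. Qu et al. give non-convex convergence rates for this algorithm under full and partial participation.

**Motivation.** Their analysis follows the perturbed models, so it must control the drift of the perturbations as well as that of the local iterates. A perturbation is a normalized gradient, which is discontinuous near stationary points, and its drift is estimated through angles and a Hessian approximation. Partial participation then takes a second descent computation. None of this is needed if every local gradient is compared directly with that client's gradient at the start of the round.

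**Contributions.**

(1) We prove the convergence theorem of `FedSAM` by one argument for both participation strategies. It tracks no perturbation drift, unrolls no recursion and uses no earlier convergence result.

(2) We make explicit the two properties on which the original proof relies: the SAM gradient is unbiased for the perturbed loss, and all its noise comes from the perturbation. The same argument covers the algorithm without these properties.

(3) We show that if either property is dropped, the printed rate is false with a problem-independent constant.

**Related work.** Fan et al. (2024) give a full-participation bound for `FedSAM` with a free perturbation radius, and Gu et al. (2026) treat a variant with compression. Both keep the assumptions of Qu et al., whose proof follows the `FedAvg` analysis of Yang et al. (2021). The closest result to our Lemma B.1 is Theorem 1 of Jhunjhunwala et al. (2022), which is essentially its unbiased case; see also Karimireddy et al. (2020).

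Our ingredients are known, and the contribution lies in how they are combined. A round of `FedAvg` is viewed as a perturbed gradient step by Huo et al. (2020) and Vlaski et al. (2020). Our descent step is the usual one for biased SGD (Ajalloeian & Stich, 2020). Bounding the drift by a fraction of itself appears in Wang et al. (2020). Letting unsampled clients run virtually is a standard device, described in detail by Wang et al. (2026). In centralized learning, SAM is treated as an inexact gradient method by Si & Yun (2023) and Khanh et al. (2024). Si & Yun also show that SAM can stall at a non-stationary point, and our first example adapts that idea.

## 2 Preliminaries and Algorithms

### 2.1 `FedAvg` Algorithm

Client $i\in[N]$ has the loss $F_i(w)=\mathbb E_\xi F_i(w,\xi)$, and $F=\frac1N\sum_iF_i$ is bounded below. In round $r=0,\dots,R-1$, the server draws a uniform subset $\mathcal S^r$ of $S$ clients, independently of all other randomness. Each of them starts at $w^r_{i,0}=w^r$ and takes $K$ local steps with fresh, independent samples. The server then sets

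$$
w^{r+1}=w^r+\frac{\eta_g}{S}\sum_{i\in\mathcal S^r}(w^r_{i,K}-w^r). \tag{1}
$$

In `FedAvg`, the local steps are SGD steps.

### 2.2 `FedSAM` Algorithm

`FedSAM` is motivated by the perturbed losses

$$
f_i(w)=\max_{\|\delta\|\le\rho}F_i(w+\delta),\qquad f=\frac1N\sum_if_i .
$$

Qu et al. write $f_i(\tilde w)$ for this quantity. Let $u(x)=x/\|x\|$, with $u(0)=0$. At a point $w$, client $i$ forms $\tilde w=w+\rho\,u(\nabla F_i(w,\xi))$ and computes an estimate $\tilde g_i(w)$ of $\nabla F_i(\tilde w)$, which we call the SAM gradient. The local step is

$$
w^r_{i,k+1}=w^r_{i,k}-\eta_l\,\tilde g_i(w^r_{i,k}). \tag{2}
$$

We write $m_i(w)=\mathbb E\,\tilde g_i(w)$, and $D_h=h(w^0)-\inf h$ for a function $h$.

## 3 Theoretical Analysis

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Bounded heterogeneity). $\|\nabla F_i(w^r)-\nabla F(w^r)\|\le\sigma_g$ for all $i$ and $r$.

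**Assumption 3** (Bounded variance of the direction). For all $i$ and $w$, we have $\mathbb E\nabla F_i(w,\xi)=\nabla F_i(w)$ and
$$
\mathbb E\|u(\nabla F_i(w,\xi))-u(\nabla F_i(w))\|^2\le\sigma_l^2 .
$$

These are the assumptions of Qu et al. They state smoothness for $f_i$ and also apply it to $F_i$, as in their Lemma A.5. It remains to specify how $\tilde g_i$ estimates $\nabla F_i(\tilde w)$.

**Assumption 4** (The second gradient). One of the following holds.

- (i) *Exact gradient or fresh mini-batch.* $\mathbb E[\tilde g_i(w)\mid\tilde w]=\nabla F_i(\tilde w)$ and $\mathbb E\|\tilde g_i(w)-\nabla F_i(\tilde w)\|^2\le\tau^2$.
- (ii) *Same mini-batch.* $\tilde g_i(w)=\nabla F_i(\tilde w,\xi)$, each $F_i(\cdot,\xi)$ is $L$-smooth, and $\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(x)\|^2\le\tau^2$ for all $x$.

The original proof treats $\tilde g_i$ as unbiased for $\nabla f_i$ (their Lemma B.2), and attributes all its variance to the random perturbation (their Lemma A.4). In our notation, it works in case (i) with $m_i=\nabla f_i$ and $\tau=0$.

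### 3.1 Convergence Analysis of `FedSAM`

The two rates in Theorem 3.1 of Qu et al. are

$$
B(D,G)=
\begin{cases}
\dfrac{LD}{\sqrt{RKN}}+\dfrac{\sigma_g^2}{R}+\dfrac{L^2\sigma_l^2}{R^{3/2}\sqrt{KN}}+\dfrac{L^2}{R^2}, & S=N,\\[3ex]
\dfrac{LD}{\sqrt{RKS}}+\dfrac{\sqrt K\,G^2}{\sqrt{RS}}+\dfrac{L^2\sigma_l^2}{R^{3/2}K}+\dfrac{L^2}{R^2}, & K\le S<N.
\end{cases}
$$

Their statement omits the quantity being bounded and the restrictions on the learning rates. We take both from their Theorems B.6 and B.9, relaxing $\eta_l\le\frac1{10KL}$ to $\eta_l\le\frac1{4KL}$. Their proofs use $\nabla f$ and $\nabla F$ interchangeably, so we treat both.

**Theorem 3.1.** *Fix $a,c>0$, and let $S=N$ or $K\le S<N$. Choose*
$$
\eta_l=\frac a{\sqrt RKL},\qquad \eta_g=\sqrt{KS},\qquad \rho\le\frac c{\sqrt R},
$$
*and suppose that $\eta_l\le\frac1{4KL}$ and $\eta_g\eta_l\le\frac1{KL}$. Under Assumptions 1–4, the following hold, with implied constants depending only on $a$ and $c$.*

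*(a) If each $f_i$ is $L$-smooth and $m_i=\nabla f_i$, then*
$$
\frac1R\sum_{r<R}\mathbb E\|\nabla f(w^r)\|^2=\mathcal O\Big(B(D_f,\sigma_g+L\rho)+\frac{\tau^2}{\sqrt{RKS}}\Big).
$$
*The case $\tau=0$ is the theorem of Qu et al. in the setting of its original proof.*

*(b) With no condition on $f_i$ or $m_i$,*
$$
\frac1R\sum_{r<R}\mathbb E\|\nabla F(w^r)\|^2=\mathcal O\Big(B(D_F,\sigma_g)+\frac{\tau^2}{\sqrt{RKS}}+L^2\rho^2\Big).
$$
*If $D_F>0$, this is $\mathcal O(\kappa B(D_F,\sigma_g))$, where $\kappa=1+\frac{\tau^2+c^2L^2}{LD_F}$. The same bounds hold for $\nabla F(w^r+\delta^r)$ whenever $\|\delta^r\|\le\rho$.*

The proof is in Appendices A and B.

**Remark 3.2.** The factor $\kappa$ does not involve $R$, $K$, $S$ or $N$. Thus (b) gives the published dependence on these four parameters for the mini-batch algorithm itself. Moreover, $\kappa\le3$ when $\tau^2\le LD_F$ and $c^2\le D_F/L$.

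**Remark 3.3.** Qu et al. do not define $G$. In each part above, it bounds the heterogeneity of the losses whose gradient is measured. To use $G=\sigma_g$ in (a), expand $(\sigma_g+L\rho)^2$. This produces the term $\sqrt KL^2/(R^{3/2}\sqrt S)$, which is the last term of their Theorem B.9.

**Remark 3.4.** The two proofs compare as follows.

| Task | Qu et al. | This paper |
|---|---|---|
| Preliminary estimates | Lemmas A.1–A.5 | Lemma A.1 |
| Drift of the perturbations | Lemma B.1 | Not needed |
| Drift of the iterates | Lemma B.2 | Inequality (5) |
| Descent | Lemmas B.3–B.5 | Inequality (7) |
| Partial participation | Lemmas B.7–B.8 and a second descent computation | One term in (6) |

The last saving arises because we compute the sampling variance only for the gradients at $w^r$, which are fixed during the round. Computing it along the local trajectories, as Yang et al. (2021) and Wang et al. (2026) do for `FedAvg`, requires a further estimate on those trajectories.

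### 3.2 Necessity of the Additional Terms

Neither $m_i=\nabla f_i$ nor $\tau=0$ can be dropped if the bound is to be a universal multiple of $B$.

**Proposition 3.5.** *Let $a=c=L=K=1$, $S=N$, $R\ge100$ and $\rho=R^{-1/2}$. There are two instances satisfying Assumptions 1–4, with every $f_i$ $1$-smooth, such that for both $h=F$ and $h=f$ and all $r\le R$:*

1. *in the first, $\tau=0$ and $B(D_h,\cdot)=\mathcal O(R^{-3/2})$, but $\|\nabla h(w^r)\|^2\ge\frac1{16R}$;*
2. *in the second, $m_i=\nabla f_i$ and $B(D_h,\cdot)=\mathcal O(R^{-1/2})$, but $\mathbb E\|\nabla h(w^r)\|^2\ge\frac1{28}$.*

The instances are given in Appendix C. They play no part in the proof of Theorem 3.1.

## 4 Conclusion

A round of `FedSAM` is a step of mini-batch SGD plus an error that satisfies one linear inequality. This gives the rates for both participation strategies at once, and shows what the bias and noise of the SAM gradient cost. The generalization bound and the momentum variant of Qu et al. are separate results, which we have not considered.

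## A Preliminary Lemma

The following lemma is the only place where the form of the SAM step is used.

**Lemma A.1** (Mean and variance of the SAM gradient). *Under Assumptions 1, 3 and 4, for all $i$ and $w$,*
$$
\|m_i(w)-\nabla F_i(w)\|\le L\rho,\qquad 
\mathbb E\|\tilde g_i(w)-m_i(w)\|^2\le v^2:=2\tau^2+2L^2\rho^2\sigma_l^2 .
$$

*Proof.* The vector $m_i(w)-\nabla F_i(w)$ is the mean of $\nabla F_i(\tilde w)-\nabla F_i(w)$ in case (i), and of $\nabla F_i(\tilde w,\xi)-\nabla F_i(w,\xi)$ in case (ii). Both have norm at most $L\rho$.

The point $y=w+\rho\,u(\nabla F_i(w))$ is not random, so the variance is at most $\mathbb E\|\tilde g_i(w)-\nabla F_i(y)\|^2$. Add and subtract $\nabla F_i(\tilde w)$ in case (i), or $\nabla F_i(y,\xi)$ in case (ii). One of the resulting differences has mean square at most $\tau^2$. The other has mean square at most $L^2\mathbb E\|\tilde w-y\|^2\le L^2\rho^2\sigma_l^2$. $\square$

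## B Convergence Analysis for `FedSAM`

### B.1 Key Lemma

Put $\theta=\eta_lKL$ and $\lambda=\eta_g\theta$. Let $\chi=0$ if $S=N$, and $\chi=1$ otherwise.

**Lemma B.1** (Descent). *Let $h_1,\dots,h_N$ be $L$-smooth, with average $h$ bounded below. Suppose that each $\tilde g_i(w)$ has variance at most $v^2$, and that for all $i$, $w$ and $r$,*
$$
\|m_i(w)-\nabla h_i(w)\|\le b,\qquad \frac1N\sum_i\|\nabla h_i(w^r)-\nabla h(w^r)\|^2\le G^2 .
$$
*If $\theta\le\frac14$ and $\lambda\le1$, then*
$$
\frac1R\sum_{r<R}\mathbb E\|\nabla h(w^r)\|^2\le\frac{4LD_h}{\lambda R}+\frac{4\lambda}S\Big(\chi G^2+\frac{v^2}K\Big)+16\theta^2\Big(G^2+\frac{v^2}K\Big)+16b^2. \tag{3}
$$

*Proof.* Fix a round and condition on everything before it. Write $w=w^r$, $p_i=\nabla h_i(w)$ and $p=\nabla h(w)$. We may let all $N$ clients run their local steps and draw $\mathcal S^r$ afterwards. Split each SAM gradient as
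$$
\tilde g_i(w_{i,k})=p_i+n_{i,k}+e_{i,k},\qquad n_{i,k}=\tilde g_i(w_{i,k})-m_i(w_{i,k}),\qquad e_{i,k}=m_i(w_{i,k})-p_i .
$$
The $n_{i,k}$ are martingale differences in $k$ and are independent across clients. Hence they have mean zero and are pairwise orthogonal in $L^2$, with $\mathbb E\|n_{i,k}\|^2\le v^2$.

*The error.* By smoothness and (2),
$$
\|e_{i,k}\|\le b+L\|w_{i,k}-w\|=b+\frac\theta K\Big\|\sum_{j<k}(p_i+n_{i,j})+\sum_{j<k}e_{i,j}\Big\|. \tag{4}
$$
Measure a family $(X_i)$ by the norm $(\frac1N\sum_i\mathbb E\|X_i\|^2)^{1/2}$. By orthogonality, the first sum in (4) has norm at most $KM$, where $M^2=\|p\|^2+G^2+v^2/K$. Let $\varepsilon$ be the largest norm of $(e_{i,k})_i$ over $0\le k<K$. It is finite by (4) and induction on $k$. The triangle inequality and $\theta\le\frac14$ now give
$$
\varepsilon\le b+\theta M+\theta\varepsilon,\qquad\text{so}\qquad \varepsilon^2\le\tfrac{16}9(b+\theta M)^2\le4b^2+4\theta^2M^2. \tag{5}
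$$

*The server step.* By (1), $w^{r+1}=w-\frac\lambda L(p+z+e)$, where $z$ and $e$ are the averages of $p_i-p+n_{i,k}$ and of $e_{i,k}$ over $i\in\mathcal S^r$ and $k<K$. We have
$$
\mathbb Ez=0,\qquad \mathbb E\|e\|^2\le\varepsilon^2,\qquad \mathbb E\|z\|^2\le V:=\frac{\chi G^2}S+\frac{v^2}{KS}. \tag{6}
$$
The first two claims follow from uniform sampling and Jensen's inequality. For the third, given $\mathcal S^r$, the averaged noise has mean zero and mean square at most $v^2/(KS)$. The vectors $p_i-p$ sum to zero, so their sampled average vanishes if $S=N$. Otherwise, two distinct draws have expected inner product $-\frac{1}{N(N-1)}\sum_i\|p_i-p\|^2\le0$, so this average has mean square at most $G^2/S$.

*Descent.* We obtain
$$
\begin{aligned}
\frac L\lambda\big(\mathbb Eh(w^{r+1})-h(w)\big)
&\overset{\text{(a)}}\le-\mathbb E\langle p,p+z+e\rangle+\frac\lambda2\mathbb E\|p+z+e\|^2\\
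&\overset{\text{(b)}}=-\Big(1-\frac\lambda2\Big)\|p\|^2-(1-\lambda)\mathbb E\langle p,e\rangle+\frac\lambda2\mathbb E\|z+e\|^2\\
&\overset{\text{(c)}}\le-\frac12\|p\|^2+\lambda V+\varepsilon^2\\
&\overset{\text{(d)}}\le-\frac14\|p\|^2+\lambda V+4\theta^2\Big(G^2+\frac{v^2}K\Big)+4b^2 .
\end{aligned} \tag{7}
$$
Here (a) is smoothness of $h$, and (b) uses $\mathbb Ez=0$. Step (c) uses (6), $\lambda\le1$, $-2\langle p,e\rangle\le\|p\|^2+\|e\|^2$ and $\|z+e\|^2\le2\|z\|^2+2\|e\|^2$. Step (d) uses (5) and $4\theta^2\le\frac14$. Taking total expectations and summing over $r$ gives (3). $\square$

### B.2 Convergence Analysis of Full and Partial Client Participation

*Proof of Theorem 3.1.* Here $\theta=a/\sqrt R\le\frac14$ and $\lambda=a\sqrt{KS/R}\le1$. The latter inequality is equivalent to
$$
\frac1R\le\frac1{a\sqrt{RKS}}. \tag{8}
$$
Lemma A.1 gives $v^2\le2\tau^2+2c^2L^2\sigma_l^2/R$. Substituting into (3), and applying (8) to the term $\theta^2v^2/K$, we get
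$$
\frac1R\sum_{r<R}\mathbb E\|\nabla h(w^r)\|^2=\mathcal O\Big(\frac{LD_h+\tau^2}{\sqrt{RKS}}+\frac{G^2}R+\chi\frac{\sqrt KG^2}{\sqrt{RS}}+\frac{L^2\sigma_l^2}{R^{3/2}\sqrt{KS}}+b^2\Big). \tag{9}
$$

In both parts we will have $G\le\sigma_g+L\rho$. If $S=N$, then $\chi=0$ and $G^2/R\le2\sigma_g^2/R+2c^2L^2/R^2$. If $K\le S<N$, then the third term absorbs the second by (8), and $\sqrt{KS}\ge K$. In either case, (9) is
$$
\mathcal O\Big(B(D_h,G)+\frac{\tau^2}{\sqrt{RKS}}+b^2\Big).
$$

For part (a), take $h_i=f_i$ and $b=0$, noting that $f\ge F$ is bounded below. Since $\nabla f_i=m_i$, Lemma A.1 and Assumption 2 place every $\nabla f_i(w^r)$ within $\sigma_g+L\rho$ of $\nabla F(w^r)$. The average of a family minimizes the mean squared distance to it, so $G=\sigma_g+L\rho$ is admissible.

For part (b), take $h_i=F_i$, $G=\sigma_g$ and $b=L\rho$, as Lemma A.1 allows. By (8),
$$
\frac{\tau^2}{\sqrt{RKS}}+L^2\rho^2\le\frac{\tau^2+c^2L^2/a}{\sqrt{RKS}}=\mathcal O\Big(\kappa\frac{LD_F}{\sqrt{RKS}}\Big),
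$$
which gives the bound with $\kappa$. The last assertion follows from $\|\nabla F(w^r+\delta^r)\|^2\le2\|\nabla F(w^r)\|^2+2L^2\rho^2$. $\square$

## C Proof of Proposition 3.5

Both instances are one-dimensional and start at $w^0=0$.

*First instance.* Let $T(x)=\max\{0,\rho/2-|x|\}$. Take two clients with exact gradients
$$
F_1'(x)=T(x)-T(x-\rho),\qquad F_2'(x)=T(x)+T(x-\rho).
$$
The assumptions hold with $\sigma_g=\rho/2$ and $\sigma_l=\tau=0$.

Since $F_2$ is nondecreasing, $f_2(x)=F_2(x+\rho)$. The function $F_1$ is nondecreasing up to $\rho/2$ and nonincreasing afterwards. Hence $f_1(x)$ equals $F_1(x+\rho)$ for $x\le-\rho/2$, is constant on $[-\rho/2,3\rho/2]$, and equals $F_1(x-\rho)$ for $x\ge3\rho/2$. As $F_1'(\rho/2)=0$, both $f_i$ are $1$-smooth. Each $F_i$ and $f_i$ has oscillation at most $\rho^2=1/R$, so $B(D_h,\cdot)=\mathcal O(R^{-3/2})$.

At $0$, both clients perturb to $\rho$, where their gradients are $-\rho/2$ and $\rho/2$. The updates cancel, so $w^r=0$ for every $r$. However, $F'(0)=\rho/2$ and $f'(0)=\rho/4$.

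*Second instance.* Take one client with $F(x)=\log(1+e^x)$, so that $f(x)=F(x+\rho)$. Let the perturbation use the exact gradient. Let $\tilde g(w)=F'(w+\rho)+\tau Z$, where $Z$ is standard normal and $\tau=\sqrt R$. Then $m=f'$, $\sigma_g=\sigma_l=0$ and $D_h\le2$, so $B(D_h,\cdot)=\mathcal O(R^{-1/2})$.

Since $F'\le1$ and $\eta_g=1$, we have $w^r\ge-\eta_l(r+\tau\sum_{s<r}Z_s)$. For $r\le R$, it follows that
$$
\mathbb P(w^r\ge0)\ge\mathbb P(Z\ge\sqrt r/\tau)\ge\mathbb P(Z\ge1)>\tfrac17 .
$$
On this event $f'(w^r)\ge F'(w^r)\ge\frac12$, which gives the lower bound $\frac1{28}$. $\square$
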